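# Optimal Regret for the $k$-Server Problem with One Spare Server

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well $F$ arbitrary online algorithms for the $k$-server problem in $[0,1]^d$ can be combined by a learner that has one more server than they do. Without the spare server, the minimax regret over $T$ requests is $\Theta(\sqrt{T\log F})$. With it, a randomized algorithm on the line has regret $O(k^2\log F\log^2T)$. In every dimension $d\ge2$, for fixed $F$ and $k\ge18$, the minimax regret is $\Theta(T^{d/(2d+1)})$ for randomized algorithms and $\Theta(T^{(d-1)/(2d)})$ for fractional ones. In the plane these rates are $T^{2/5}$ and $T^{1/4}$.

Our bounds are also tight in $F$, and they hold for the $k$-taxi problem as well. They show that regret below $\sqrt T$, obtained for budget pacing by Braverman et al. (2026), extends to indivisible, movable resources with a hard constraint in every round.

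## 1 Introduction

Suppose a learner watches $F$ online algorithms, or *experts*, for $T$ rounds and wants to pay little more than the cheapest of them. If the problem has no state and the learner sees each request before acting, it can copy whichever expert is cheapest in that round. When the problem has state, changing experts has a cost. The standard method, due to Blum and Burch (2000), runs multiplicative weights slowly enough that changes are rare. Its regret is $O(\sqrt{T\log F})$ on a bounded state space.

Braverman, Liu, Mao, Schneider and Xue (2026) found a problem with state where one can do much better. In fractional online resource allocation, suppose every expert's cumulative spending stays within $D$ of a common plan. Then regret $O(D\sqrt{\log F})$ is possible, independently of $T$. Their setting has finitely many resources, and each budget constrains only total spending, so the learner is free to drift away from the experts along the way.

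Many resources offer no such freedom. In a fleet of vehicles, each request must be met immediately by a whole vehicle at the right place, and every place is a different resource. The standard models are the $k$-server and $k$-taxi problems. The smallest freedom one can give a learner in these models is one extra server. We ask: **does a spare server allow regret below $\sqrt T$, and what is the optimal rate?**

### 1.1 A Toy Example: Left or Right

Two servers sit at the ends of a segment of length $\delta$. The midpoint is requested, then a random endpoint, and then a few more requests restore the starting position. One expert always serves the midpoint from the left, and the other from the right. Their costs differ by a random walk, so a learner with two servers has regret of order $\delta\sqrt T$.

A third server solves this instance, but the adversary can keep moving the segment. There are about $\delta^{-d}$ places to put it. Heuristically, the spare is in the right place a $\delta^d$ fraction of the time and saves $\delta$ when it is. This suggests a regret of
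$$\max_\delta\ \bigl(\delta\sqrt T-\delta^{d+1}T\bigr)\approx T^{(d-1)/(2d)}.$$

This estimate ignores the cost of changing experts. If experts differ by $\delta$ per round and a change costs $1$, the usual regret is $\sqrt{\delta T}$, which suggests instead
$$\max_\delta\ \bigl(\sqrt{\delta T}-\delta^{d+1}T\bigr)\approx T^{d/(2d+1)}.$$

Both rates occur. A fractional learner can use its spare mass to absorb changes of expert. A randomized learner can do the same on the line, but not in any higher dimension.

### 1.2 Our Results

The experts have $k$ servers and the learner has $k+s$. We place no pacing or similarity assumption on the experts.

**Theorem 1.1.** *Fix integers $d\ge1$, $k\ge2$ and $s\ge0$. Let $F\ge2$ and $L=\lfloor\log_2F\rfloor$, and let $T/L$ be sufficiently large. For both $k$-server and $k$-taxi in Euclidean $[0,1]^d$, the minimax regret is as follows.*

| | Fractional play | Randomized play |
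|---|---|---|
| $s=0$ | $\Theta(\sqrt{TL})$ | $\Theta(\sqrt{TL})$ |
| $s\ge1,\ d=1$ | $\Omega(L)$ and $O(L\log^2T)$ | $\Omega(L)$ and $O(L\log^2T)$ |
| $s\ge1,\ d\ge2$ | $\Theta\bigl(L\,(T/L)^{\frac{d-1}{2d}}\bigr)$ | $\Theta\bigl(L\,(T/L)^{\frac{d}{2d+1}}\bigr)$ |

*The lower bound in the bottom right entry assumes $k\ge3s+15$. All constants depend only on $d,k,s$.*

Thus the first spare server changes the exponent, and further spares, up to about $k/3$ of them, do not change it again.

The upper bounds hold in general metric spaces in terms of covering numbers (Theorems 4.3 and 5.4). In particular, one spare gives a randomized learner regret $o(\sqrt T)$ in **every compact metric space**.

### 1.3 Related Work

**Combining online algorithms.** Combining $k$-server algorithms goes back to Fiat, Rabani and Ravid (1990). Blum and Burch (2000) come within a factor $1+\epsilon$ of the best expert, with an additive term proportional to $\log F/\epsilon$. Daniely and Mansour (2019) obtain regret and competitive guarantees simultaneously. Emek, Kutten and Shi (2021) study regret for paging, and Antoniadis et al. (2023) compete with sequences of experts. We know of no earlier $o(\sqrt T)$ bound for combining arbitrary $k$-server algorithms, even on the line with a spare server.

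**Competitive analysis.** The usual benchmark is the offline optimum (Manasse, McGeoch and Sleator, 1990; Coester and Koutsoupias, 2019). Recent results include an $O(\log^2k)$ randomized ratio for $k$-server (OpenAI, 2026) and a finite ratio for $k$-taxi on all metrics (Coester, Huang and Poon, 2026). Extra servers do not in general give a constant ratio (Bienkowski et al., 2020). Multiplicative guarantees of this kind allow linear regret.

**Excess supply.** Akbarpour et al. (2021) and Kanoria (2021) quantify the value of extra supply in spatial matching with random locations. Kanoria's policies keep supply available at a hierarchy of scales, as our reserve does. Kanoria and Qian (2020) use the positions of circulating units as dual variables.

### 1.4 Comparisons with Prior Work

From Braverman et al. (2026) we take the idea of pricing the learner's deviation from the current *mixture* of experts, so that curvature in the price pays for changes in the mixture. Their proof uses a jointly concave potential. Our prices are Lipschitz functions, and the regularizer must be realized by a nonnegative measure of mass $s$, which limits its curvature at small scales. We therefore update prices and weights separately, with no need for joint concavity.

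The randomized bound for $d\ge2$ uses a different argument. We show that a spare server moves the cost of any online algorithm a small fraction of the way toward the offline optimum, up to an additive error. This pays for the multiplicative loss of the Blum–Burch method.

The lower bounds use the dual of the $k$-server linear program, in a form close to that of Buchbinder, Coester and Naor (2021). The fractional one also uses martingale prices, as in Braverman et al. (2025).

## 2 Model and Preliminaries

Let $X$ be a metric space of diameter at most $1$. Rescaling the cube to this diameter changes only constants. All servers start at a point $o$.

A *configuration* is a finitely supported nonnegative measure on $X$. It is *integral* if all its masses are integers. Write $\mathbf 1_x$ for a unit mass at $x$.

Let $\Lambda$ be the set of $1$-Lipschitz functions on $X$ that vanish at $o$. We call them *prices*. For a signed measure $u$ of total mass zero, let
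$$\|u\|=\max_{\mu\in\Lambda}\langle\mu,u\rangle .$$
By Kantorovich duality, $\|y-y'\|$ is the least cost of moving configuration $y$ to $y'$.

In round $t=1,\dots,T$:

1. A request $(p_t,q_t)\in X^2$ arrives.
2. Each expert $f$ announces an integral configuration $y_t^f\ge\mathbf 1_{p_t}$ of mass $k$.
3. The learner chooses a configuration $y_t\ge\mathbf 1_{p_t}$ of mass $k+s$.
4. In each configuration, one unit is carried from $p_t$ to $q_t$ at no charge.

This is the $k$-taxi problem, and $k$-server is the case $q_t=p_t$. We prove upper bounds for $k$-taxi and lower bounds for $k$-server.

A *trajectory* of mass $K$ is a sequence of configurations of mass $K$ with $y_0=K\mathbf 1_o$ and $y_t\ge\mathbf 1_{p_t}$. With $r_t=\mathbf 1_{q_t}-\mathbf 1_{p_t}$ and $r_0=0$, define
$$\operatorname{cost}(y)=\sum_{t=1}^T\|y_t-y_{t-1}-r_{t-1}\|,\qquad \operatorname{Reg}_T=\mathbb E\operatorname{cost}(y)-\min_f\operatorname{cost}(y^f).$$

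In *fractional play* the learner may use any configurations. In *randomized play* they must be integral, and the requests and advice do not depend on the learner's coins. The minimax regret is taken over the worst starting point, requests and advice.

## 3 A Warm-up Example

Take two points $z,z'$ at distance $1$. The learner wants to imitate a target that moves a signed amount $u_t$ from $z'$ to $z$ in round $t$. On top of the target, it keeps spare mass $\frac s2(1-\mu_t)$ at $z$ and $\frac s2(1+\mu_t)$ at $z'$. Here $\mu_0=0$, and $\mu_t$ is $\mu_{t-1}+2u_t/s$ clipped to $[-1,1]$.

The learner moves nothing until the spare mass at the destination runs out, at which point $\mu_t=\pm1$ is the sign of its move. Its total cost is therefore
$$\sum_t\mu_t\Bigl(u_t-\frac s2(\mu_t-\mu_{t-1})\Bigr)\le\sum_t\mu_tu_t-\frac s4\sum_t(\mu_t-\mu_{t-1})^2 .$$
So the spare mass saves an amount proportional to the quadratic variation of the price. The error term of multiplicative weights will turn out to be proportional to the same quantity. The next section builds this two-point device at every scale of $X$.

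## 4 An Algorithm for Fractional Play

### 4.1 Notation

Fix $s>0$ and a depth $J\ge1$, and put $\delta=2^{-J}$. Let $Z_0=\{o\}$. For $1\le j\le J$, let $Z_j$ be a list of $N_j$ points, with repetitions allowed, such that every point of $X$ is within $2^{-j}$ of one of them. Join each $z\in Z_j$ to a *parent* $z'\in Z_{j-1}$ at distance at most $2^{1-j}$. Define
$$\Gamma=\sum_{j=1}^J\sqrt{2^{-j}N_j},\qquad c_j=\frac{s}{4\Gamma\sqrt{2^{-j}N_j}} .$$

Write $\partial_z\mu=\mu(z)-\mu(z')$. The *reserve* at price $\mu\in\Lambda$ is
$$e(\mu)=\sum_{j=1}^J\sum_{z\in Z_j}c_j\Bigl[(2^{1-j}-\partial_z\mu)\mathbf 1_z+(2^{1-j}+\partial_z\mu)\mathbf 1_{z'}\Bigr].$$
It is nonnegative because $\mu$ is $1$-Lipschitz, and its mass is $\sum_j4c_j2^{-j}N_j=s$. Set
$$\mathcal E(\mu,\nu)=\sum_{j=1}^J\sum_{z\in Z_j}c_j\,\partial_z\mu\,\partial_z\nu,\qquad\Psi(\mu)=\tfrac12\mathcal E(\mu,\mu).$$
For every function $\nu$,
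$$\langle\nu,e(\mu)-e(\mu')\rangle=-\mathcal E(\nu,\mu-\mu').\tag{1}$$

### 4.2 A Curvature Lemma

**Lemma 4.1.** *Let $\Delta$ be a difference of two prices, and let $y,y'$ be configurations of mass $k$. Then*
$$\langle\Delta,y-y'\rangle\le h(\Delta):=4k\delta+k\Gamma\sqrt{32\Psi(\Delta)/s}.$$

*Proof.* Given $x\in X$, choose $z_J\in Z_J$ within $\delta$ of it and follow parents $z_J,z_{J-1},\dots,z_0=o$. The function $\Delta$ is $2$-Lipschitz and vanishes at $o$. By Cauchy–Schwarz and $\sum_j1/c_j=4\Gamma^2/s$,
$$|\Delta(x)|\le2\delta+\sum_{j=1}^J|\partial_{z_j}\Delta|\le2\delta+\Gamma\sqrt{8\Psi(\Delta)/s}.$$
Finally, $\langle\Delta,y-y'\rangle\le2k\sup_x|\Delta(x)|$. ∎

### 4.3 The Core Algorithm

The learner follows a *target* trajectory $x$ of mass $k$, which is revealed online.

> **Algorithm 1 (tracking with a reserve).** Set $\mu_0=0$. In round $t$, put $u_t=x_t-x_{t-1}-r_{t-1}$, choose
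> $$\mu_t\in\arg\max_{\mu\in\Lambda}\ \langle\mu,u_t\rangle-\Psi(\mu-\mu_{t-1}),$$
> and play $y_t=x_t+e(\mu_t)$.

The objective depends on finitely many values of $\mu$, and every $1$-Lipschitz function on a finite subset extends to $X$. Each round is therefore a finite convex quadratic program. The output is feasible because $e(\mu_t)\ge0$.

For the analysis, set $\mu_{T+1}=0$ and $\Delta_t=\mu_{t+1}-\mu_t$.

**Lemma 4.2.** *For every trajectory $z$ of mass $k$, Algorithm 1 satisfies*
$$\operatorname{cost}(y)\le\operatorname{cost}(z)+s+\sum_{t=1}^T\bigl[\langle\Delta_t,z_t-x_t\rangle-\Psi(\Delta_t)\bigr].$$

*Proof.* Spreading the spare mass from $o$ to $e(0)$ costs at most $s$. After that, the move in round $t$ is $v_t=u_t+e(\mu_t)-e(\mu_{t-1})$. By (1), first-order optimality of $\mu_t$ says that $\langle\nu-\mu_t,v_t\rangle\le0$ for all $\nu\in\Lambda$. Hence
$$\|v_t\|=\langle\mu_t,v_t\rangle=\langle\mu_t,u_t\rangle-\mathcal E(\mu_t,\mu_t-\mu_{t-1}).$$
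We have $\mathcal E(\mu_t,\mu_t-\mu_{t-1})=\Psi(\mu_t)-\Psi(\mu_{t-1})+\Psi(\Delta_{t-1})$ and $\Psi(\mu_T)=\Psi(\Delta_T)$. Summing gives
$$\operatorname{cost}(y)\le s+\sum_{t=1}^T\langle\mu_t,u_t\rangle-\sum_{t=1}^T\Psi(\Delta_t).$$
On the other hand, $\operatorname{cost}(z)\ge\sum_t\langle\mu_t,z_t-z_{t-1}-r_{t-1}\rangle$. Subtract and sum by parts, using $z_0=x_0$ and $\mu_{T+1}=0$. ∎

The lemma suggests scoring expert $f$ by the change in value of its configuration, $g_t^f=\langle\Delta_t,y_t^f\rangle$. This score is known at the end of round $t+1$. Our fractional learner runs Algorithm 1 on the target
$$x_t=\sum_fw_t^fy_t^f,\qquad w_t^f\propto\exp\Bigl(\eta\sum_{\tau=1}^{t-2}g_\tau^f\Bigr),\qquad\eta=\frac{s}{24k^2\Gamma^2}.\tag{2}$$

### 4.4 Completing the Analysis

**Theorem 4.3.** *On every sequence of requests and advice, this learner has*
$$\operatorname{Reg}_T\le s+\frac{24k^2\Gamma^2\ln F}{s}+\frac{s\delta^2T}{2\Gamma^2}.$$

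*Proof.* By Lemma 4.1, the scores $g_t^f$ of round $t$ lie in an interval of length $h_t=h(\Delta_t)$. Put $g_0=0$ and $h_0=0$. Hoeffding's lemma gives
$$\ln\sum_fw_{t+1}^fe^{\eta g_t^f}\le\eta\langle w_{t+1},g_t\rangle+\eta^2h_t^2/8 .$$
The left sides telescope, so for every $f$,
$$\sum_tg_t^f\le\sum_t\langle w_{t+1},g_t\rangle+\frac{\ln F}\eta+\frac\eta8\sum_th_t^2 .$$

To replace $w_{t+1}$ by $w_t$, consider the distributions proportional to $w_te^{\theta g_{t-1}}$ for $0\le\theta\le\eta$. The derivative in $\theta$ of the mean of $g_t$ is its covariance with $g_{t-1}$, which is at most $h_{t-1}h_t/4$. Thus $\langle w_{t+1}-w_t,g_t\rangle\le\eta h_{t-1}h_t/4$, and
$$\sum_t\langle\Delta_t,y_t^f-x_t\rangle\le\frac{\ln F}\eta+\frac{3\eta}8\sum_th_t^2 .$$

Since $h_t^2\le32k^2\delta^2+64k^2\Gamma^2\Psi(\Delta_t)/s$, the choice of $\eta$ in (2) gives
$$\frac{3\eta}8h_t^2\le\frac{s\delta^2}{2\Gamma^2}+\Psi(\Delta_t).$$
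Apply Lemma 4.2 with $z=y^f$. The terms $\Psi(\Delta_t)$ cancel. ∎

We record three cases.

- **The line.** Take $N_j=2^j$ and $J=\lceil\frac12\log_2T\rceil$. Then $\Gamma=J$, and the regret is at most $24k^2J^2\ln F/s+2s$.
- **The cube, $d\ge2$.** Take $N_j=\Theta(2^{jd})$, so that $\Gamma^2=\Theta(\delta^{1-d})$. The regret is $O(L\delta^{1-d}+T\delta^{d+1})$. Choosing $\delta=\Theta((L/T)^{1/(2d)})$ gives $O(L(T/L)^{(d-1)/(2d)})$.
- **Any space with $n$ points.** Take $N_j=n$ and $\delta^2T\le1$. Then $n/2\le\Gamma^2\le6n$, and the regret is $O(k^2n\log F/s+s)$, independently of $T$.

## 5 Extensions to Randomized Play

### 5.1 Extension 1: The Line

On the line, the standard quantile rounding loses nothing (see Dehghani et al., 2017). We check that it also handles taxi trips.

**Theorem 5.1.** *On $[0,1]$, a randomized learner with $s\ge1$ spare servers has regret $O(k^2\log F\log^2T/s+s)$.*

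*Proof.* Draw $U$ uniformly from $[0,1)$ once. Replace each configuration, with distribution function $Y$, by the integral configuration with distribution function $\lfloor Y+U\rfloor$. An atom of mass at least $1$ remains one, so all requests are served. Adding $r_t$ changes $Y$ by an integer-valued function, so it commutes with rounding.

On the line, $\|y-y'\|=\int|Y-Y'|$. Since $\mathbb E|\lfloor a+U\rfloor-\lfloor b+U\rfloor|=|a-b|$, the expected cost equals the fractional cost. ∎

### 5.2 Extension 2: General Metrics

In a general space we round only the reserve.

**Lemma 5.2.** *If $s=1$ and the target is integral, Algorithm 1 can be implemented in randomized play with no greater expected cost.*

*Proof.* We keep the spare server at a random point with law $e(\mu_t)$. In round $t$, Algorithm 1 transports $k$ unit masses and $e(\mu_{t-1})$ to $k$ unit masses and $e(\mu_t)$. Take an optimal plan, and treat each of the two reserves as one item. The masses sent between items form a doubly stochastic matrix of order $k+1$. By Birkhoff's theorem, it is the mean of a random permutation matrix.

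Draw this permutation. For each selected entry, draw a source and a destination from the corresponding part of the plan, normalized. The result is an integral matching whose expected cost is that of the plan. In it, the old and new positions of the spare have laws $e(\mu_{t-1})$ and $e(\mu_t)$. The learner samples the matching conditionally on the current position of its spare. ∎

We next construct an integral target. Let $\mathrm{OPT}$ be the optimal offline cost with $k$ servers. We apply the Blum–Burch argument to each expert's cost in excess of the work function, the standard tool of Koutsoupias and Papadimitriou (1995).

**Lemma 5.3.** *For $0<\epsilon\le1$, there is a randomized online algorithm with $k$ servers whose trajectory $x$ satisfies, for every $f$,*
$$(1-\epsilon)\,\mathbb E\operatorname{cost}(x)+\epsilon\,\mathrm{OPT}\le\operatorname{cost}(y^f)+k+\frac{4k\ln F}\epsilon .$$

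*Proof.* For integral $y\ge\mathbf 1_{p_t}$ of mass $k$, let $W_t(y)$ be the infimum cost of an integral trajectory that serves the first $t$ requests and ends at $y$. Set $W_0=0$. Any two values of $W_t$ differ by at most $k$, and $\inf W_t$ is nondecreasing in $t$. Hence
$$\lambda_t^f:=W_{t-1}(y_{t-1}^f)+\|y_t^f-y_{t-1}^f-r_{t-1}\|-W_t(y_t^f)\in[0,2k].$$
Telescoping gives $\sum_t\lambda_t^f\le\operatorname{cost}(y^f)-\mathrm{OPT}$.

Let $\eta=\epsilon/(4k)$ and $w_t^f\propto\exp(-\eta\sum_{\tau<t}\lambda_\tau^f)$, and put $S=\sum_t\langle w_t,\lambda_t\rangle$. By convexity, $e^{-\eta\lambda}\le1-\eta\lambda/(1+\epsilon/2)$ on $[0,2k]$. Comparing the total weight with the weight of $f$ therefore gives
$$S\le(1+\epsilon/2)\bigl(\operatorname{cost}(y^f)-\mathrm{OPT}+\ln F/\eta\bigr).$$

Since $w_{t+1}^f\ge w_t^f(1-\eta\lambda_t^f)$, we can draw $f_t\sim w_t$ online with at most $\eta S$ switches in expectation. Play $x_t=y_t^{f_t}$.

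In a round without a switch, the cost is $\lambda_t^{f_t}+W_t(x_t)-W_{t-1}(x_{t-1})$. A switch adds at most $k$ for movement and at most $k$ for the change in $W_{t-1}$. Thus
$$\mathbb E\operatorname{cost}(x)-\mathrm{OPT}\le k+(1+\epsilon/2)S .$$
Multiply by $1-\epsilon$ and use $(1-\epsilon)(1+\epsilon/2)^2\le1$. ∎

**Theorem 5.4.** *For $0<\epsilon\le1$, a randomized learner with one spare server has*
$$\operatorname{Reg}_T\le k+1+\frac{4k\ln F}\epsilon+T\bigl(4\epsilon k\delta+8\epsilon^2k^2\Gamma^2\bigr).$$

*Proof.* Run Algorithm 1 with $s=1$ on the target $x$ of Lemma 5.3, and round by Lemma 5.2 using fresh coins. Condition on $x$. Average Lemma 4.2 for $z=x$, with weight $1-\epsilon$, and for an optimal offline trajectory, with weight $\epsilon$. By Lemma 4.1,
$$\operatorname{cost}(y)\le(1-\epsilon)\operatorname{cost}(x)+\epsilon\,\mathrm{OPT}+1+\sum_t\bigl[\epsilon h(\Delta_t)-\Psi(\Delta_t)\bigr].$$
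Maximizing over the value of $\Psi(\Delta_t)$ bounds each bracket by $4\epsilon k\delta+8\epsilon^2k^2\Gamma^2$. Take expectations and apply Lemma 5.3. ∎

In the cube with $d\ge2$, take $\epsilon=\delta^d$. The regret is $O(L\delta^{-d}+T\delta^{d+1})$, and $\delta=\Theta((L/T)^{1/(2d+1)})$ gives $O(L(T/L)^{d/(2d+1)})$.

In a compact space, fix $\delta$ and take $\epsilon=(\delta T)^{-1/2}$. For fixed $k$ and $F$, the regret is $O(\sqrt{\delta T}+\Gamma^2/\delta)$. Since $\delta$ can be arbitrarily small, the minimax regret is $o(\sqrt T)$.

For $s=0$, Lemma 5.3 and $\operatorname{cost}(x)\le kT$ recover the classical bound $O(k\sqrt{T\log F})$. This proves all upper bounds in Theorem 1.1.

## 6 Lower Bounds

All instances below are $k$-server instances, and all experts are deterministic online algorithms. The requests are random, so it suffices to bound the expected regret of a deterministic learner. Constants may depend on $d,k,s$.

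We work at an enlarged scale and shrink the instance into the cube at the end. Short sequences are padded by repeating the last request. An expert that uses fewer than $k$ servers leaves the others at $o$, and we omit them from its trajectory.

### 6.1 Accounting with Prices

Each instance lives on a finite set $P\ni o$ and comes with $1$-Lipschitz functions $\mu_1,\dots,\mu_{T+1}$ on $P$. We still call them prices, but no longer require them to vanish at $o$. They are used only in the analysis. Extend them to $\mathbb R^d$ by
$$\mu_t(x)=\min_{z\in P}\bigl(\mu_t(z)+|x-z|\bigr).\tag{3}$$

For a trajectory $y$, define its *waste* and its *rent* in round $t$ to be, respectively,
$$\|y_t-y_{t-1}\|-\langle\mu_t,y_t-y_{t-1}\rangle\qquad\text{and}\qquad\langle\mu_t-\mu_{t+1},y_t-\mathbf 1_{p_t}\rangle .$$
Waste is nonnegative. A move has no waste if it gains as much price as its length. Rent is paid when the price falls under a server, except that one server at the last request is exempt.

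Let the *surcharge* $\operatorname{sur}(y)$ be the total waste and rent. Summation by parts gives
$$\operatorname{cost}(y)=\operatorname{sur}(y)+\sum_t(\mu_t-\mu_{t+1})(p_t)+\langle\mu_{T+1},y_T\rangle-\langle\mu_1,y_0\rangle.\tag{4}$$
The middle sum is the same for every trajectory. If all prices on $P$ lie in $[-H,0]$ and expert $f$ stays on $P$, then
$$\operatorname{cost}(y)-\operatorname{cost}(y^f)\ge\operatorname{sur}(y)-\operatorname{sur}(y^f)-2(k+s)H.\tag{5}$$

We will move a small pattern of points through the cube so that the experts follow it with no surcharge, while $H$ grows by only a constant per tour.

### 6.2 Moving a Formation through the Cube

**Formations.** Let $\mathcal V$ consist of $0$ and the $2d$ signed coordinate vectors. A *formation* is a finite set $Q$ in the ball of radius $2$ about the origin. It consists of pairs $\{u_j,u_j'\}$, $0\le j\le n$, with $|u_j-u_j'|=\xi$, together with some *auxiliary* points. We require that $1$ and all coordinates of the $u_j$ be integer multiples of $2\xi$, and that
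$$|v\cdot(u_i-u_j)|\le|u_i-u_j|-6\xi\qquad(i\ne j,\ v\in\mathcal V).\tag{6}$$

An expert is *at rest* on $Q$ if it has one server on each $u_j'$, at most one on each $u_j$, and none on auxiliary points. Pair $j$ is *double* if $u_j$ is occupied.

A *ramp* is a function $z\mapsto v\cdot z+c$ with $v\in\mathcal V$ and $c\in2\xi\mathbb Z$.

Unless stated otherwise, whenever we lower the prices of pair points, we reset the price of each auxiliary point $m$ to
$$\min\Bigl\{\mu(m),\ \min_{z\text{ a pair point}}\bigl(\mu(z)+|z-m|\bigr)\Bigr\}.$$
If the new prices are $1$-Lipschitz on the pair points, they are then $1$-Lipschitz on $Q$, being the minimum of two such functions.

**Lemma 6.1.** *Suppose the prices on $Q$ are $1$-Lipschitz, equal a ramp $\nu$ on the pair points, and strictly exceed a ramp $\nu'$ on $Q$, with $\nu-\nu'=O(1)$. Using $O(1)$ requests, we can lower them to equal $\nu'$ on the pair points, keeping them $1$-Lipschitz and at least $\nu'$ on $Q$. Any expert at rest can serve these requests with no surcharge and return to its starting configuration.*

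*Proof.* A *step* at pair $j$ consists of the following.

1. Request $u_j'$, then lower its price to $\mu(u_j)-\xi$.
2. Request $u_j$, then lower its price by $2\xi$.
3. Request $u_j'$.

If the pair is double, the expert does not move. Otherwise its server goes to $u_j$ and back, and each move gains price $\xi$. Prices fall only at the last request or at unoccupied points. So there is no surcharge.

Let $\nu_\tau=(1-\tau)\nu+\tau\nu'$. As $\tau$ increases from $0$ to $1$, make a step at pair $j$ whenever $\nu_\tau(u_j)$ reaches $\mu(u_j)-2\xi$. Throughout,
$$0\le\mu(u_j)-\nu_\tau(u_j)\le2\xi,\qquad|\mu(u_j')-\mu(u_j)|\le\xi .$$
By (6), prices in different pairs $i,j$ differ by at most $|u_i-u_j|-2\xi$. They are therefore $1$-Lipschitz.

At the end, $\mu(u_j)=\nu'(u_j)$ and $\mu(u_j')=\nu'(u_j)+\xi\ge\nu'(u_j')$. Request each $u_j'$ once more and lower its price to $\nu'(u_j')$. Auxiliary prices stay at least $\nu'$ because $\nu'$ is $1$-Lipschitz. ∎

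**The route.** The grid $\{1,\dots,G\}^d$ contains an induced path $x_1,\dots,x_N$ with $(G/2)^d\le N\le G^d$. To build one, put a $(d-1)$-dimensional induced path in every second layer, and join successive copies at alternating ends through one intermediate vertex. Nonconsecutive vertices are at distance at least $\sqrt2$.

*Site* $i$ is the translate $20x_i+Q$. We describe its prices in the coordinates of $Q$, and we place $o$ in site $1$. With $v_i=x_{i+1}-x_i$, define arrival and departure ramps
$$A_1=0,\qquad A_{i+1}(z)=v_i\cdot z-2,\qquad D_i(z)=v_i\cdot z-22\quad(1\le i<N),\qquad D_N=-24 .$$
On $Q$, every $A_i$ takes values in $[-4,0]$ and every $D_i$ in $[-24,-20]$.

A *sweep* starts with each site priced at its arrival ramp and visits the sites in order. A visit to site $i$ has three parts.

1. Use Lemma 6.1 to lower the pair points to the constant $-12$.
2. Optionally play a *game*, specified below. During a game, prices on the site are $1$-Lipschitz and lie in $[-13,-11]$. It ends with the experts at rest and the pair points priced at $-12-2\xi$.
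3. Use Lemma 6.1 to lower the pair points to $D_i$, and lower the auxiliary points to $D_i$ too.

At the first request of the next visit, each expert translates its formation by $20v_i$. This has no waste, since $A_{i+1}-D_i=20$.

The prices are also $1$-Lipschitz between sites:

- Points of nonconsecutive sites are at distance at least $20\sqrt2-4>24$, and their prices differ by at most $24$.
- From $z$ in site $i$ to $z'$ in site $i+1$, the price rises by at most $A_{i+1}(z')-D_i(z)=v_i\cdot(20v_i+z'-z)$, which is at most the distance.
- In the opposite direction it rises by at most $4$, because either site $i+1$ is still at its arrival ramp or site $i$ is at its departure ramp. The distance is at least $16$.

After a sweep, reverse the path, shift all price levels down by $24$, and start again. Resetting the sites to their new arrival ramps only lowers prices, and it leaves the occupied site unchanged.

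In summary, $V$ visits use $O(V)$ requests, the experts pay no surcharge outside the games, and (5) holds with
$$H=O(1+V/N).\tag{7}$$

### 6.3 Fractional Play

**Theorem 6.2.** *For $d\ge1$, $k\ge2$ and $s\ge0$, the minimax regret is $\Omega(L(T/L)^{(d-1)/(2d)})$, even in fractional play.*

*Proof.* The formation is one pair $\{u,u'\}$ with $u=0$ and $\xi=1/2$, together with its midpoint $m$. Every expert keeps the pair double.

In each game, let $(a,b)$ be $(u,u')$ in an independent, uniformly random order. The table lists the requests and the prices in force when they are served. Prices are relative to $-12$, in units of $\xi/2$.

| Request | $m$ | $a$ | $m$ | $b$ | $a$ | $b$ | afterwards |
|---|---|---|---|---|---|---|---|
| $\mu(a)$ | $0$ | $1$ | $-1$ | $-1$ | $-1$ | $-4$ | $-4$ |
| $\mu(m)$ | $1$ | $0$ | $0$ | $-2$ | $-2$ | $-3$ | $-3$ |
| $\mu(b)$ | $0$ | $-1$ | $-1$ | $-1$ | $-3$ | $-3$ | $-4$ |

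Prices increase only after the first request, when the order is still hidden, and the expected new prices there are $(0,0,0)$. So $\mathbb E[\mu_{t+1}\mid p_1,\dots,p_t]\le\mu_t$ on $P$ in every round. The extension (3) is monotone and concave in the values on $P$, so the same holds everywhere. Since $y_t-\mathbf 1_{p_t}$ is nonnegative and determined by $p_1,\dots,p_t$, every learner has $\mathbb E\operatorname{sur}(y)\ge0$.

An expert chooses whether to serve the first request from $u$ or from $u'$. If its other server turns out to be at $b$, it moves that server to $a$ at the second request. At the fourth request it moves from $m$ to $b$. These moves have no waste, and rent arises only after the first request. The surcharge is $\pm\xi/2$ with a fair sign, and the two choices give opposite signs.

Use $L$ epochs of $M$ visits, with a game in each visit. Take the $2^L\le F$ experts that make one choice per epoch. Each pays $O(1)$ to reach its initial position. A sum of $M$ fair signs has expected absolute value $\Omega(\sqrt M)$. By (5) and (7), the expected regret is at least
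$$L\bigl(c\sqrt M-C(1+M/N)\bigr)\tag{8}$$
for constants $c,C>0$. With $M=\lceil(cN/2C)^2\rceil$ and $N$ large, this is $\Omega(LN)$.

Shrinking by a factor $100G$ fits the instance into the cube. It then has regret $\Omega(LG^{d-1})$ and $O(LG^{2d})$ requests. Choose $G=\Theta((T/L)^{1/(2d)})$. ∎

The same game shows that a spare server is necessary.

**Proposition 6.3.** *For $k\ge2$ and $s=0$, the minimax regret is $\Omega(\sqrt{TL})$, even in fractional play on the line.*

*Proof.* Repeat the game in one place. Add $k-2$ points on the same line, at distance at least $1$ from each other and from the pair. Every expert keeps a server on each, and their prices start equal to that of the pair. After each game, request them in turn and lower each price by $2\xi=1$. Prices remain $1$-Lipschitz.

The learner and the experts now have equal mass, so their boundary terms in (4) differ by $O(1)$. With $M=\Theta(T/L)$ games per epoch, the regret is $\Omega(L\sqrt M)-O(1)$. ∎

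### 6.4 Randomized Play

We now build a game in which extra servers help only when there are many of them. A few spares then cannot reduce the cost of changing experts.

**Theorem 6.4.** *For $d\ge2$ and $k\ge3s+15$, the minimax regret in randomized play is $\Omega(L(T/L)^{d/(2d+1)})$.*

*Proof.* We may assume that the learner is lazy: in each round it moves at most one server, and only to the request. Postponing all other moves does not increase the cost (Manasse, McGeoch and Sleator, 1990). In particular, its servers stay on $P$.

**The formation.** Let $n=\lfloor k/3\rfloor-1$. Then
$$3n+3\le k\qquad\text{and}\qquad k+s\le4n+1.\tag{9}$$
Work in the first two coordinates. Let $u_0=0$, and let $u_1,\dots,u_n$ be distinct rational points of the unit circle in the open first quadrant. Put
$$u_0'=(-\xi,0),\qquad u_j'=(1+\xi)u_j,\qquad m_j=u_j/2\qquad(1\le j\le n).$$
The $m_j$ are the auxiliary points. Take $1/(2\xi)$ to be a sufficiently large multiple of all denominators. Then (6) holds, because no two of the $u_j$ lie on a common axis-parallel line. The pair points nearest to $m_j$ are $u_0$ and $u_j$, both at distance $1/2$.

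**The game.** Let $\theta=-12-2\xi$.

1. For each $j\ge1$, make one step at pair $j$ and then lower $u_j'$ to $\theta$.
2. Request $u_0'$, then lower both $u_0$ and $u_0'$ by $2\xi$. Now all pair points have price $\theta$ and all $m_j$ have price $\theta+1/2$.
3. Draw $I$ uniformly from $\{1,\dots,n\}$. With prices fixed, request $m_I,u_0',u_1',\dots,u_n',m_I$.
4. Lower all $m_j$ to $\theta-1/2$, and request $u_0'$.

Prices never increase in this instance, so all rents are nonnegative.

Experts use two arrangements. In the *large* one, pairs $1,\dots,n$ are double, for a total of $2n+1$ servers. In the *small* one, only pair $0$ is double, for a total of $n+2$. The expert serves $m_I$ from $u_I$ or $u_0$, respectively, and moves that server back in part 4. Neither move has waste. The large arrangement has surcharge $0$. The small one has surcharge $2\xi$, the rent at $u_0$ in part 2.

**At most $2n$ servers do no better than the small arrangement.** There is a constant $\beta\in(0,1]$, independent of sufficiently small $\xi$, such that every move in part 3 has waste at least $\beta$, unless it stays within a pair or goes from pair $0$ or pair $I$ to $m_I$. Within the site, this follows from the distances above. A move from another site has waste at least $16-13=3$. Choose $\xi\le\beta/(2n)$.

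Suppose the learner has at most $2n$ servers in the site after the request in part 2. There are three cases.

- If pair $0$ holds at least two servers, the learner pays rent at least $2\xi$.
- If some pair is empty, a server must enter it in part 3, with waste at least $\beta$.
- Otherwise pair $0$ holds exactly one server, and at most $n-1$ servers remain beyond one per pair. So for some $j\ge1$, the point $m_j$ is empty and pair $j$ holds exactly one server. If $I=j$, serving $m_j$ either has waste at least $\beta$ or empties a pair that must then be re-entered. This has probability $1/n$.

In each case the conditional expected surcharge of the game is at least $2\xi$, even if we count at most $\beta$ of the waste of each move.

**The instance.** Take two copies of the route at distance $50G$. A *stage* is one visit in each copy, and a *block* is $G$ stages. For each block, choose one copy uniformly at random to be *active*, and play games only in that copy.

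Prices in the two copies differ by at most $48$, so they are jointly $1$-Lipschitz. A move between the copies has waste at least $50G-48\ge2\xi G+\beta$.

By (9), at the start of a block at least one copy holds at most $2n$ of the learner's servers. With probability at least $1/2$, the active copy is such a copy. Condition on this event. Until a server moves between the copies, each game has expected surcharge at least $2\xi$. If such a move occurs, its uncounted waste of at least $2\xi G$ pays for all remaining games of the block. So the conditional expected surcharge of the block is at least $2\xi G$. Unconditionally, it is at least $\xi G$.

An expert uses the large arrangement in one copy and the small one in the other, which takes $3n+3\le k$ servers. Its surcharge in a block is $\xi G\pm\xi G$ with a fair sign, and the two choices give opposite signs.

Use $L$ epochs of $M$ blocks, and take the $2^L$ experts that make one choice per epoch. Rearranging the servers at the start of an epoch has waste $O(G)$. Each copy has $LMG$ visits. By (5) and (7), the expected regret is at least
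$$LG\bigl(c\sqrt M-C(1+M/N)\bigr).$$
As in (8), a suitable $M=\Theta(N^2)$ makes this $\Omega(LGN)$.

After shrinking by $100G$, the instance has regret $\Omega(LG^d)$ and $O(LG^{2d+1})$ requests. Choose $G=\Theta((T/L)^{1/(2d+1)})$. ∎

This completes the proof of Theorem 1.1. We leave open the exact dependence on $\log T$ on the line, and the randomized rate for $d\ge2$ when $k<3s+15$.
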